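\documentclass[runningheads]{llncs}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\Line}{\textsc{Line}}

\title{Supervision by Coin Tossing: General Parallel Computation under an Adversarial Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Supervision by Coin Tossing}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In supervised distributed computing, a reliable supervisor lets untrusted workers process an instance held by a reliable source and deliver the solution to a reliable target. The published protocols need a verification mechanism for the tasks, and their supervisor attends to every task. We show that neither is necessary if one accepts a polylogarithmic overhead, even when any constant fraction $\beta<1$ of the workers is adversarial. Consider a deterministic PRAM program with $n$ processors, $n$ memory words and $D\le\poly(n)$ steps, and a synchronous network of $P\le n^{1-\epsilon}$ workers. The program can be executed in $\Ot(D)$ rounds with $\Ot(nD/P)$ work per worker so that the target obtains the correct result with high probability. The adversary picks its workers in advance, but it is computationally unbounded and sees the state of every party, so there is no cryptography and there are no secrets. The supervisor never receives a message. Once a short random seed has been published with the job, it only sends polylogarithmically many bits per round, and these depend on nothing but its coins. If it can broadcast them, then at most $n^{1+\epsilon}$ workers with polylogarithmic work per round suffice. Our main tool lets every worker follow a short list of possible executions that never grows and never loses the true one, although the worker cannot tell which one that is.
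\end{abstract}

\section{Introduction}

Volunteer computing draws its power from machines that nobody vouches for. Traditionally, a trusted master hands out all inputs and inspects all outputs, which makes it the bottleneck of the system. Augustine, Scheideler and Werthmann \cite{ASW25} replaced the master by a \emph{supervisor} that only schedules tasks, while the data travels from worker to worker and is checked by the workers themselves. Their protocols tolerate a small constant fraction of adversarial workers, and a follow-up paper \cite{AHKSW26} raises this to any constant fraction below 1.

Two burdens remain. First, an honest worker must be able to recognize whether the output of a task is correct. Mechanisms for this were designed in \cite{ASW25} for matrix multiplication and sorting, using hash functions and signatures, and they are assumed to exist otherwise. Second, the supervisor still deals with every task, so its load grows with the parallelism of the computation. A trusted cluster would delegate this load recursively, as in MapReduce, but \cite{ASW25} points out that this seems difficult with untrusted volunteers.

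If most workers are honest, quorums remove both burdens at a polylogarithmic cost. If most workers are adversarial, a quorum can only narrow a value down to a list of candidates. A task with two inputs then has to consider all pairs of candidates, so the lists multiply from level to level. A trusted party could shorten them with secret checksums, but the adversary of \cite{ASW25} knows all secrets. This leads to the following question: \\

\emph{Can an unknown minority of honest workers efficiently carry out a general parallel computation if nobody can verify a task, nobody can keep a secret, and no trusted party looks after the individual tasks or workers?} \\

We show that it can, with a polylogarithmic overhead. All that the workers need from the supervisor is a thin stream of random bits that the adversary cannot predict.

\subsection{Supervised computing with a coin-tossing supervisor}\label{sec:model}

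We keep the four roles of \cite{ASW25}. The \emph{supervisor}, the \emph{source} and the \emph{target} are reliable. The source stores the instance $I$ in preprocessed form and afterwards only serves read requests. The target is supposed to learn the solution, and it may be the same entity as the supervisor. There are $P$ \emph{workers} with known identifiers. Time is divided into synchronous rounds, and any two parties can communicate over an authenticated channel. An honest party only reads the messages that the protocol tells it to expect, up to their prescribed length, and it is not charged for any others. \emph{Work} is computation plus communication.

Before any coin is tossed, the adversary picks an arbitrary set of at most $\beta P$ workers, where $\beta<1$ is a known constant. So we do not need the random sampling mechanism of \cite{ASW25}. The adversary is computationally unbounded. It sees the past and present state of all parties and all messages, including those of the current round, but it cannot predict future coins.

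A \emph{program} is a deterministic CREW PRAM algorithm with constant-size code and the usual word operations. It has $n$ processors with $O(1)$ registers each, uses $n$ memory words of $O(\log n)$ bits, and runs for $D\le\poly(n)$ steps. The instance is the initial memory. The solution is either one designated word of the final memory or all of it. For example, a leveled task graph of bounded degree, width $n$ and span $D$ is such a program, up to constant factors, if its tasks and edges can be computed from the task indices with $O(1)$ word operations. We assume that $n$ is a sufficiently large power of two. The notation $\Ot$ hides polylogarithmic factors in $n$, which may depend on $\beta$ and $\epsilon$. By ``w.h.p.'' we mean with probability at least $1-n^{-\alpha}$ for any desired constant $\alpha$.

All parties know the \emph{job description}, which consists of the code, $n$ and $D$. We consider two kinds of supervisors. A \emph{broadcasting} supervisor can post a message that everybody reads. A \emph{point-to-point} supervisor pays for every recipient. In that case the job description also contains a \emph{seed} of $\Ot(1)$ random bits, drawn after the adversary has picked its workers.

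\subsection{Use cases}

A volunteer computing service can use our protocol without designing a verifier for each application, and its server has the same polylogarithmic load per round for any number of volunteers. For the two problems studied in \cite{ASW25}, this gives the following. Sorting $n$ words takes $\Ot(1)$ rounds and $\Ot(n)$ total work. Multiplying two $N\times N$ matrices with word-size entries is a program with $n=\Theta(N^2)$ and $D=O(N)$. It costs the workers $\Ot(N^3)$ work in total, and the source and the target $\Ot(N^2)$. Both statements hold for every constant $\beta<1$ and use no cryptography.

It is also suggested in \cite{ASW25} to let a blockchain play the supervisor, which then stores an amount of information proportional to the size of the task graph. With our protocol, no worker ever writes to the chain. Any public source of unpredictable, unbiased bits can act as the supervisor.

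\subsection{Related work}

The protocols in \cite{ASW25} tolerate a sufficiently small constant $\beta$, depending on the degree $d$ of the task graph. They achieve constant overhead for paths, matrix multiplication and sorting. Augustine et al.~\cite{AHKSW26} handle every constant $\beta<1$. For a graph with $n$ tasks and depth $D$, they need $O(D\log d\log\log n+\log n)$ rounds and $1+o(1)$ expected honest executions per task. They assume a verification mechanism, and their supervisor assigns $\Theta(\log n)$ workers to every task. Adversarial workers with a trusted data source were also studied in \cite{ABMPRT23}, for the problems Download, Disjunction and Parity.

Quorum-based protocols such as \cite{AS09,DKMSZ17} need an honest majority. In interactive proofs \cite{GKR15} and refereed delegation \cite{FK97,CRR13}, one honest server suffices, but that server performs the whole computation. Massively parallel computation with a corrupt majority has been achieved under cryptographic assumptions \cite{FGKS22}. List-decodable coded computing \cite{SAMA21} goes beyond the unique decoding radius for evaluating a polynomial on a batch of inputs. There, a master encodes the data, collects the answers of the workers, and resolves the list by evaluations of its own. We are not aware of a published protocol that obtains a near-linear speedup for general programs in the model of Section~\ref{sec:model} with $\beta\ge1/2$.

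We borrow several techniques. Running a hypercube algorithm on a product of Reed--Solomon codes, with a degree reduction after every multiplication, is due to Spielman \cite{Spi96}. Anshu et al.~\cite{ABGNV26} use products of many such codes to tolerate a $1/n^{o(1)}$ fraction of adversarial errors in every time step. We use the list decoder of Guruswami and Sudan \cite{GS99}. Selecting an element of a list by a random evaluation or hash appears in \cite{STV01,Gur03}. Comparing a candidate codeword with one's own symbol is familiar from coded Byzantine agreement \cite{Chen21}. Our final check is the sum-check protocol \cite{LFKN92}, applied step by step as in \cite{GKR15}. The main new part is Section~\ref{sec:oracle}, which keeps lists short through a long computation without ever resolving them.

\subsection{Our contributions}

Let $\beta<1$ and $\epsilon>0$ be constants. In the model of Section~\ref{sec:model} with a point-to-point supervisor, every program can be executed by any number $P\le n^{1-\epsilon}$ of workers with the following guarantees (see Theorem~\ref{thm:main}):
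\begin{itemize}
\item After $\Ot(D)$ rounds, the target has the correct solution, w.h.p.
\item Every honest worker performs $\Ot(n/P)$ work per round. So the total work is within a polylogarithmic factor of the work $nD$ of the program.
\item The supervisor performs $\Ot(1)$ work per round and receives nothing.
\item The source performs $\Ot(n)$ work. The target performs $\Ot(D+n/P)$ work for a single word and $\Ot(D+n)$ work for the entire memory.
\end{itemize}
With a broadcasting supervisor, we can also use up to $n^{1+\epsilon}$ workers that each perform only $\Ot(1)$ work per round. The source then performs $\Ot(n^{1+\epsilon})$ work, and a single word costs the target $\Ot(D)$ (see Corollary~\ref{cor:fine}).

These results do not subsume \cite{ASW25,AHKSW26}, whose overhead is smaller when verifiers exist. We charge a program $nD$ even if most of its processors are idle, and our workers store all of their intermediate results. We have not optimized the polylogarithmic factors.

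The idea is as follows. Every worker holds one symbol of an encoding of the current state. To make a step, it decodes the symbols of some other workers and obtains several candidates, of which it keeps those that agree with its own symbol. The adversary can still deceive every honest worker, but it cannot deceive many of them with the \emph{same} lie. We then hold a vote in which a ballot only counts if it names exactly one popular candidate. Few candidates can pass such a vote, however long the ballots are. The truth does pass, because few honest ballots contain a popular lie. Repeating this keeps the true execution alive for the whole computation, and the target singles it out once, at the end.

Section~\ref{sec:grid} sets up the tools. Section~\ref{sec:oracle} contains the voting argument, and Section~\ref{sec:exec} uses it to execute programs. Broadcasting supervisors are treated in Section~\ref{sec:broadcast} and point-to-point supervisors in Section~\ref{sec:p2p}.

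\section{The Worker Grid}\label{sec:grid}

The construction has two parameters: a dimension $m\ge1$ and a power of two $h\ge2$ with $h^m\le n$. Let $\gamma$ be the largest power of two with $\gamma\le(1-\beta)/(2m^2)$, and let $c$ be a sufficiently large constant. We set
\[
 L=4/\gamma,\qquad \delta=L^{-4},\qquad k=\lceil cL^4\log n\rceil,\qquad \Delta=2h,\qquad b=Rh,
\]
where $R$ is the smallest power of two with $R\ge2m/\delta$. Then $m$, $L$, $k$ and $R$ are $\Ot(1)$, and
\begin{equation}\label{eq:rate}
 \Delta/b\le\delta/m .
\end{equation}
We only use parameters with $b^m\le n^2$. Let $\F$ be the field with $2^{\lceil c\log n\rceil}$ elements, and let $H\subset S\subset\F$ be $\F_2$-subspaces of sizes $h$ and $b$.

Until Section~\ref{sec:p2p}, the supervisor broadcasts, there is one worker for each \emph{address} $y\in S^m$, and at least a $(1-\beta)/2$ fraction of these workers is honest.

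A \emph{box} is a subset of $S^m$ in which the coordinates in some cyclic interval of $\{1,\dots,m\}$, called its \emph{axes}, range over $S$ and the others are fixed. A box with the single axis $i$ is a \emph{line in direction $i$}. The whole grid is a box as well. The adversary may own entire boxes, which we handle by a standard peeling argument.

\begin{lemma}\label{lem:core}
There is a nonempty set of honest workers such that every box $G$ contains either none or at least $\gamma|G|$ of them.
\end{lemma}
\begin{proof}
Start with all honest workers. As long as some box $G$ contains at least one but fewer than $\gamma|G|$ of the remaining workers, delete these. No box is treated twice. The boxes with the same axes partition the grid, and there are at most $m^2$ sets of axes. Hence fewer than $m^2\gamma b^m\le(1-\beta)b^m/2$ workers are deleted. \qed
\end{proof}

We fix such a set and call its members \emph{good}. It depends only on the adversary's initial choice, and nobody needs to know it. In all correctness arguments, the other workers may behave arbitrarily. A box is \emph{live} if it contains a good worker.

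The supervisor's coins are mainly used for samples and fingerprints. To \emph{sample} along a set of axes, it draws $s_1,\dots,s_k$ independently and uniformly from the vectors in $S^m$ that vanish outside these axes. The \emph{sample of} $y$ is $y+s_1,\dots,y+s_k$, counted with multiplicity. As $\F$ has characteristic two, $y'$ is in the sample of $y$ if and only if $y$ is in the sample of $y'$.

\begin{lemma}\label{lem:sample}
Let $G$ be a live box, let $y\in G$, and let $Z\subseteq G$ with $|Z|\le\delta|G|$ be fixed before sampling along the axes of $G$. Then w.h.p.\ the sample of $y$ has at least $\gamma k/2$ good members and at most $2\delta k$ members in $Z$.
\end{lemma}
\begin{proof}
The members are independent and uniform in $G$. By Chernoff bounds, the two claims fail with probability at most $e^{-\gamma k/8}$ and $e^{-\delta k/3}$. \qed
\end{proof}

A \emph{key} is a uniformly random $\rho\in\F$. The \emph{fingerprint} of $v\in\F^\ell$ is $\fp_\rho(v)=\sum_{i=1}^{\ell}v_i\rho^i$, and the fingerprint of a polynomial is that of its coefficient vector. This map is $\F$-linear, and two distinct vectors collide with probability at most $\ell/|\F|$. So w.h.p.\ it is injective on any set of $\poly(n)$ vectors of a common length $\poly(n)$ that was fixed before $\rho$ was drawn.

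Coins are always drawn after the messages of all earlier rounds have arrived. Except in Lemma~\ref{lem:source}, each probabilistic claim below says that a fresh coin behaves well on objects that are already fixed. Each such claim fails with probability $n^{-\Omega(c)}$, conditioned on any history. Their number is polynomial in $n$, with a degree that does not depend on $c$. By a union bound, we may therefore assume that all of them hold.

Polynomials may have coefficients in $\F^d$. A \emph{table} of width $d$ is a polynomial map $Q\colon\F^m\to\F^d$ of degree at most $\Delta$ in each variable. The workers \emph{hold} $Q$ if every good worker $y$ knows $Q(y)$.

\begin{lemma}\label{lem:decode}
Let $A_a\subseteq\F^d$ for $a\in S$, and consider univariate polynomials $p$ of degree at most $\Delta$.
\begin{enumerate}
\item[(a)] If all $|A_a|\le L$, then at most $L^2$ of them satisfy $p(a)\in A_a$ for at least $\gamma b$ points $a$.
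\item[(b)] If all $|A_a|\le L^2$, then at most $L^2$ of them satisfy $p(a)\in A_a$ for all $a$.
\end{enumerate}
In both cases they can be found deterministically in time $\poly(b,d,\log n)$.
\end{lemma}
\begin{proof}
Two distinct polynomials agree on at most $\Delta\le b/L^4$ points. In (a), $t=2L/\gamma=L^2/2$ such polynomials would cover at least $t\gamma b-t^2\Delta/2\ge2Lb-b/8$ pairs $(a,v)$ with $v\in A_a$, but there are at most $Lb$ pairs. In (b), take $L^2+1$ such polynomials. Since $\binom{L^2+1}{2}\Delta<b$, their values are pairwise distinct at some $a\in S$, which contradicts $|A_a|\le L^2$.

Given $N$ pairs over a finite field, the algorithm of \cite{GS99} finds in polynomial time all polynomials of degree at most $\Delta$ that pass through more than $\sqrt{\Delta N}$ of them. This covers both cases. We apply it after identifying $\F^d$ with an extension field of $\F$. In characteristic two, constructing this field and finding roots in it take deterministic polynomial time \cite{Sho90,GG13}. \qed
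\end{proof}

\section{Emulating a Line Oracle}\label{sec:oracle}

It is convenient to pretend that the workers can learn the truth about a line. In an \emph{oracle protocol}, the workers are deterministic given the supervisor's coins, and the communication schedule depends only on these coins. In addition, the workers may call $\Line(i)$, at which each of them submits a vector of length $d=\Ot(b)$. The call is \emph{legal} if there is a table $U$ such that every good worker $y$ submits $U(y)$. In this case, every good worker receives the restriction of $U$ to its line in direction $i$, as a univariate polynomial.

To do without the oracle, every worker runs up to $L$ \emph{copies} of its part of the protocol. The copies of a worker carry distinct \emph{labels} from $\F$. Initially there is one copy, with label 0. A copy attaches its label to its messages and only reads messages with the same label. If it cannot carry out an instruction, it continues with a default value. Messages for the target are sent by all copies, so the target gets up to $L$ versions from each worker. We keep the copies in a persistent data structure, so that duplicating one takes $\Ot(1)$ time.

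The following procedure keeps lists short. To \emph{prune} along a set of axes, every worker starts with a set of at most $L^2$ values. The supervisor samples along these axes, and every worker $y$ obtains the $k$ sets of the members of its sample. It calls a value \emph{popular} if it occurs in at least $\gamma k/2$ of them. A set \emph{votes for} $v$ if $v$ is the only popular value in it. Worker $y$ keeps those of its own values that get at least $\gamma k/4$ votes.

We now describe how to emulate $\Line(i)$. By renumbering the axes cyclically, we may assume that $i=1$. Each copy of worker $y$ starts with the set $B_0(y)$ that contains just the vector it submits. For $j=1,\dots,m$, it does the following:
\begin{enumerate}
\item It sends $B_{j-1}(y)$ to all workers on its line in direction $j$, including $y$.
\item It applies Lemma~\ref{lem:decode}(a) to the $b$ sets that it receives. Let $C_j(y)$ consist of those resulting polynomials $p$ that satisfy $p(y_j)\in B_{j-1}(y)$.
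\item The supervisor draws a key $\rho_j$. The copy prunes the set $\{\fp_{\rho_j}(p):p\in C_j(y)\}$ along the axes $1,\dots,j$ and calls the result $B_j(y)$.
\end{enumerate}
Every $\tau\in B_m(y)$ can be traced back. It is the fingerprint of some $p_m\in C_m(y)$, the value $p_m(y_m)$ is the fingerprint of some $p_{m-1}\in C_{m-1}(y)$, and so on, with ties broken arbitrarily. We call the last polynomial $p_1\in C_1(y)$ the \emph{trace} of $\tau$.

Finally, $y$ collects the pairs $(\lambda,\tau)$, where $\lambda$ is the label of one of its copies and $\tau$ is in the set $B_m(y)$ of that copy. The supervisor draws a key $\rho$, and $y$ prunes the set of values $\fp_\rho(\lambda,\tau)$ along all axes. For each surviving value, it picks a pair $(\lambda,\tau)$ that produces it and duplicates copy $\lambda$. The duplicate takes this value as its label and the trace of $\tau$ as the answer of the oracle. The old copies are discarded.

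\begin{theorem}\label{thm:oracle}
Consider an oracle protocol with $\poly(n)$ rounds. In its emulation, no honest worker runs more than $L$ copies. W.h.p., every good worker has a \emph{main copy} at all times such that, as long as their calls are legal, the main copies receive each other's messages and get the correct answers to all calls. A call takes $O(m)$ rounds, $\Ot(1)$ random bits and $\Ot(b^{c_0})$ work per worker, where $c_0\ge2$ is an absolute constant.
\end{theorem}

We first analyze the vote.

\begin{lemma}\label{lem:prune}
After pruning, every worker has at most $L$ values. Moreover, let $G$ be a box whose axes are those of the pruning. Suppose that all good workers in $G$ start with a common value $v^*$ in their sets, and that every other value is in the sets of at most $\delta|G|$ of them. Then w.h.p.\ all good workers in $G$ keep $v^*$.
\end{lemma}
\begin{proof}
Each of the $k$ sets casts at most one vote, so at most $4/\gamma=L$ values survive.

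Fix a good worker $y\in G$. We apply Lemma~\ref{lem:sample} to each value $v\ne v^*$ that some good worker in $G$ has, with $Z$ the set of these workers. It shows that the sample of $y$ has at least $\gamma k/2$ good members and that each $v\neq v^*$ is in the sets of at most $2\delta k$ of them. In particular, $v^*$ is popular.

Whatever the other members send, the $k$ sets have at most $kL^2$ entries, so at most $2L^2/\gamma$ values are popular. The number of good members with a popular value other than $v^*$ is therefore at most
\[
 \frac{2L^2}{\gamma}\cdot2\delta k=\frac{4k}{\gamma L^2}=\frac{\gamma k}{4}.
\]
The remaining good members, of which there are at least $\gamma k/4$, vote for $v^*$. \qed
\end{proof}

By Lemmas~\ref{lem:decode} and \ref{lem:prune}, every copy has $|B_j(y)|\le L$ and $|C_j(y)|\le L^2$, and every worker has at most $L^2$ pairs $(\lambda,\tau)$. So the emulation is well defined. Next, we show that the adversary cannot spread any single false value widely.

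\begin{lemma}\label{lem:spread}
Suppose that every good worker $y$ has a copy with label $\lambda^*$ and that this copy submits $U(y)$ for a table $U$. Then w.h.p.\ there is a value $\tau^*$ such that these copies satisfy the following:
\begin{enumerate}
\item[(a)] For every good $y$, $\tau^*$ is in $B_m(y)$ and has the trace $U(\cdot,y_2,\dots,y_m)$.
\item[(b)] Every $\tau\ne\tau^*$ is in $B_m(y)$ for at most $\delta b^m$ good workers $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y_{>j}=(y_{j+1},\dots,y_m)$. Let $U_0=U$ and
\[
 U_j(y_{>j})=\fp_{\rho_j}\big(U_{j-1}(\cdot,y_{>j})\big).
\]
Since fingerprints are linear, $U_j$ has degree at most $\Delta$ in each of its $m-j$ variables. Let $G$ be the set of addresses with a given suffix $y_{>j}$. We prove by induction on $j$ that
\begin{enumerate}
\item[(i)] $U_j(y_{>j})\in B_j(y)$ for every good $y\in G$, and
\item[(ii)] every other value is in $B_j(y)$ for at most $(j\Delta/b)|G|$ good workers $y\in G$.
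\end{enumerate}
Both are clear for $j=0$, and also if $G$ has no good worker. So let $j\ge1$, let $G$ be live, and let $p^*=U_{j-1}(\cdot,y_{>j})$.

The line in direction $j$ through a good $y\in G$ contains at least $\gamma b$ good workers. By (i) for $j-1$, each of them, including $y$, has its value of $p^*$ in its set. Hence $p^*\in C_j(y)$. All sets $C_j(y)$ of good workers are fixed before $\rho_j$ is drawn, so $\fp_{\rho_j}$ is injective on their union.

Now consider a value $v\ne\fp_{\rho_j}(p^*)$ before the pruning. By injectivity, all good workers in $G$ that have $v$ obtained it from the same polynomial $p\ne p^*$. Each such worker $y$ satisfies $p(y_j)\in B_{j-1}(y)$. Split $G$ into $b$ parts according to $a=y_j$. In at most $\Delta$ parts, $p(a)=p^*(a)$. In every other part, $p(a)$ differs from $U_{j-1}(a,y_{>j})$, so by (ii) for $j-1$ the good workers that have $p(a)$ form at most a $(j-1)\Delta/b$ fraction of the part. Altogether, at most
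\[
 \frac{\Delta}{b}|G|+\frac{(j-1)\Delta}{b}|G|=\frac{j\Delta}{b}|G|
\]
good workers in $G$ have $v$. Pruning only removes values, so (ii) holds. By \eqref{eq:rate}, the bound is at most $\delta|G|$. Thus Lemma~\ref{lem:prune} applies and gives (i).

Let $\tau^*=U_m$. Then (b) and the first part of (a) are the case $j=m$. By injectivity, the only polynomial in $C_j(y)$ with fingerprint $U_j(y_{>j})$ is $U_{j-1}(\cdot,y_{>j})$, and its value at $y_j$ is $U_{j-1}(y_{>j-1})$. So tracing back $\tau^*$ ends at $U(\cdot,y_{>1})$. \qed
\end{proof}

It remains to show that false executions do not accumulate support over time.

\begin{lemma}\label{lem:labels}
W.h.p., the following holds initially and after every call, as long as the main copies make legal calls. There is a label $\lambda^*$ such that every good worker has a copy with this label, its main copy, which has received the correct answers to all calls so far. Every other label is used by at most $\delta b^m$ good workers.
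\end{lemma}
\begin{proof}
Initially, $\lambda^*=0$. Suppose that the claim holds before a legal call, and let $\tau^*$ be as in Lemma~\ref{lem:spread}. Every good worker has the pair $(\lambda^*,\tau^*)$. Consider any other pair $(\lambda,\tau)$. If $\lambda\ne\lambda^*$, at most $\delta b^m$ good workers have it, by the induction hypothesis. If $\lambda=\lambda^*$, the same bound follows from Lemma~\ref{lem:spread}(b).

The key $\rho$ is fresh, so $\fp_\rho$ is injective on the pairs of the good workers, and the same statements hold for the fingerprints. By Lemma~\ref{lem:prune}, every good worker keeps $\fp_\rho(\lambda^*,\tau^*)$, which is the new $\lambda^*$. The copy with this label continues the old main copy, and its answer is correct by Lemma~\ref{lem:spread}(a). \qed
\end{proof}

The main copies share a label, so they read each other's messages. The work of a call is dominated by at most $mL$ applications of Lemma~\ref{lem:decode} with $d=\Ot(b)$. This proves Theorem~\ref{thm:oracle}. From now on we describe oracle protocols, and what a good worker ``knows'' refers to its main copy.

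\section{Executing Parallel Programs}\label{sec:exec}

Let $q=\log n$. A \emph{state} is a map $X\colon\{0,1\}^q\to\F^\sigma$ that gives $\sigma=\Ot(1)$ registers to each node of the hypercube. A \emph{cube step} replaces $X$ by
\[
 X'(v)=\varphi\big(X(v),X(v+e_j)\big),
\]
where $e_j$ is a unit vector and $\varphi$ is a polynomial map of total degree at most 2. Both are the same for all nodes.

We use the standard simulation of a PRAM on a hypercube. The memory accesses of one PRAM step can be carried out in $O(\log^2n)$ hypercube steps, in each of which all nodes use the same predetermined dimension \cite{NS81}. We write the local operations as circuits of NAND gates and evaluate one gate $1+xy$ per cube step. Every program then becomes a sequence $X_0,\dots,X_T$ of states with $T=\Ot(D)$, whose $t$-th step $(j_t,\varphi_t)$ can be computed from $t$ in time $\Ot(1)$. The state $X_0(v)$ consists of the bits of $v$, the bits of word $v$ of the instance, and zeros. The bits of $v$ are never overwritten, and $X_T(v)$ contains word $v$ of the final memory.

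We encode states as in \cite{Spi96,ABGNV26}. Identify $H$ with $\{0,1\}^{\log h}$ by an $\F_2$-linear bijection, and split a node into $v=(u,x)$ with $x\in H^m$ and $u\in\{0,1\}^{q-m\log h}$. The \emph{encoding} of $X$ is the unique table $Q$ of degree less than $h$ in each variable with
\[
 Q(x)=\big(X(u,x)\big)_u\qquad\text{for all }x\in H^m .
\]
Its width is $w=\sigma n/h^m$. Let $W=w+b^{c_0}$. We call an operation \emph{cheap} if w.h.p.\ it succeeds and makes only legal calls, and if its emulation takes $\Ot(1)$ rounds, $\Ot(1)$ random bits and $\Ot(W)$ work per worker.

\begin{theorem}\label{thm:step}
Suppose that the workers hold the encoding of a state. For any cube step known to all of them, obtaining the encoding of the next state is cheap.
\end{theorem}

We need three kinds of \emph{line operators}, which act on univariate polynomials $p$ of degree at most $\Delta$:
\begin{itemize}
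\item a \emph{translation} maps $p(Y)$ to $p(Y+s)$ for some $s\in S$;
\item the \emph{reduction} maps $p(Y)$ to its remainder modulo $\prod_{a\in H}(Y-a)$;
\item a \emph{contraction} maps $p$ to the constant $\sum_{a\in S}\mu_ap(a)$ for given $\mu_a\in\F$.
\end{itemize}
All of them are $\F$-linear. With fast interpolation and multipoint evaluation \cite[Ch.~10]{GG13}, they take $\Ot(b)$ time per coordinate. Applying a line operator to one variable of a table yields a table. A direct oracle call would send $bw$ field elements to every worker, so we only use the oracle on fingerprints.

\begin{lemma}\label{lem:linear}
Suppose that the workers hold a table $Q$ of width $\Ot(w)$, and let $Q'$ result from applying a line operator $M$ to variable $i$. Then obtaining $Q'$ is cheap.
\end{lemma}
\begin{proof}
Split the coordinates of $Q$ into $b$ \emph{chunks} $Q^a$, $a\in S$, padded to equal length. The supervisor samples along axis $i$. On each line in direction $i$, the \emph{helpers} for chunk $a$ are the sample of the address with $i$-th coordinate $a$. Every worker helps with at most $k$ chunks. On a live line, every chunk has a good helper by Lemma~\ref{lem:sample}. The workers proceed as follows.
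\begin{enumerate}
\item Every worker $y$ sends each $Q^a(y)$ to the helpers for chunk $a$ on its line.
\item The supervisor draws a key $\rho$, and the workers call $\Line(i)$ on $(\fp_\rho(Q^a(y)))_{a\in S}$. Each helper discards the received chunks whose fingerprints do not match the answer. From the others it interpolates $Q^a$ on the line and applies $M$. It sends the resulting chunk $Q'^a(y)$ to every $y$ on the line.
\item The supervisor draws a key $\rho'$, and the workers call $\Line(i)$ on $(\fp_{\rho'}(Q^a(y)))_{a\in S}$. Worker $y$ applies $M$ to the answer and evaluates the result at $y_i$. For each $a$, it adopts a chunk from Step 2 whose fingerprint under $\rho'$ equals the $a$-th of these values.
\end{enumerate}
Both calls are legal because fingerprints are linear. The chunks of Step 1 are fixed before $\rho$ is drawn. So a good helper keeps only correct chunks, and it keeps at least $\gamma b>\Delta$ of them. Hence it sends correct results. By linearity, the values computed in Step 3 are the fingerprints $\fp_{\rho'}(Q'^a(y))$. The chunks of Step 2 are fixed before $\rho'$ is drawn, so a good worker adopts exactly the correct ones.

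A worker sends and receives $O(kb)$ chunks of length $\Ot(w/b+1)$. As a helper, it spends $\Ot(b)$ time on each coordinate of at most $k$ chunks. Together with the two calls, this is $\Ot(W)$ work. \qed
\end{proof}

To perform a cube step, the workers first obtain the encoding of $v\mapsto X(v+e_j)$. If bit $j$ belongs to $u$, this is a local permutation of coordinates. If it belongs to $x_i$, it is a translation of variable $i$ by an element of $H$. Then every worker applies $\varphi$ to its two vectors, separately for each $u$. The workers now hold a table of degree at most $2(h-1)\le\Delta$ in each variable that has the desired values on $H^m$. Reducing all $m$ variables preserves these values and yields the encoding of $X'$. With Lemma~\ref{lem:linear}, this proves Theorem~\ref{thm:step}.

\section{The Case of a Broadcasting Supervisor}\label{sec:broadcast}

Let $Q_t$ be the encoding of $X_t$. In the preprocessing, the source evaluates $Q_0$ on $S^m$, one variable after the other, in time $\Ot(b^mw)$. Every worker $y$ reads $Q_0(y)$. The workers then compute $Q_1,\dots,Q_T$ by Theorem~\ref{thm:step} and keep all of these tables. In the rest of this section we show how the target extracts the solution.

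\begin{theorem}\label{thm:broadcast}
In the setting of Section~\ref{sec:grid}, every program can be executed in $\Ot(D)$ rounds so that the target obtains the correct solution, w.h.p. In each round, every honest worker performs $\Ot(W)$ work, and the supervisor only broadcasts $\Ot(1)$ random bits. The source performs $\Ot(b^mw)$ work. The target performs $\Ot(D+W)$ work for a single word and $\Ot(D+b^mW)$ work for the entire memory.
\end{theorem}

A value known to all good workers can be \emph{reported} as follows. The supervisor samples along all axes, and the sample of address 0 sends the value to the target. The target gets at most $L$ versions from each member and keeps those sent by at least $\gamma k/2$ members. This leaves at most $2L/\gamma\le L^2$ candidates, and by Lemma~\ref{lem:sample} the true value is among them.

For vectors $z,v$ of equal length, let $\eq(z,v)=\prod_l(1+z_l+v_l)$. On bit vectors, this is 1 if $z=v$ and 0 otherwise. The multilinear extension of a state is $\tilde X(z)=\sum_v\eq(z,v)X(v)$ for $z\in\F^q$. It can be computed from the encoding $Q$ one variable at a time. Split $z=(z^{(0)},\dots,z^{(m)})$ in the same way as $v=(u,x_1,\dots,x_m)$. For a vector $\xi=(\xi_u)_u$ with $\xi_u\in\F^\sigma$ and a univariate polynomial $p$, let
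\[
 \fold_0(\xi)=\sum_u\eq(z^{(0)},u)\,\xi_u,\qquad
 \fold_i(p)=\sum_{a\in H}\eq(z^{(i)},a)\,p(a)\quad(1\le i\le m),
\]
where $a$ is read as a bit vector inside $\eq$. Define
\begin{equation}\label{eq:fold}
 V_0(y)=\fold_0(Q(y)),\qquad V_i(y_{>i})=\fold_i\big(V_{i-1}(\cdot,y_{>i})\big).
\end{equation}
Each $V_i$ has degree less than $h$ in each variable, and $V_m=\tilde X(z)$. We begin with the initial state.

\begin{lemma}\label{lem:source}
For any publicly known $z\in\F^q$, the target can learn $\tilde X_0(z)$, w.h.p., using $\Ot(1)$ cheap operations, $k$ reads of values $Q_0(a)$ with $a\in S^m$, and $\Ot(W)$ work.
\end{lemma}
\begin{proof}
Use \eqref{eq:fold} with $Q=Q_0$. In one \emph{trial}, the following happens for $i=m,\dots,1$. The workers report $p_i=V_{i-1}(\cdot,a_{i+1},\dots,a_m)$, and then the supervisor draws $a_i\in S$ uniformly. To learn $p_i$, the workers compute $V_0$ locally, apply contractions to all variables except $i$, and call $\Line(i)$.

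The target reads $Q_0(a_1,\dots,a_m)$ and computes $V_0(a_1,\dots,a_m)=p_1(a_1)$. For $i=1,\dots,m$, it selects a candidate for $p_i$ of degree less than $h$ with the known value at $a_i$, and applies $\fold_i$. If the selection is correct, this gives $p_{i+1}(a_{i+1})$, or $\tilde X_0(z)$ if $i=m$.

The trial can only fail if some false candidate for some $p_i$ agrees with $p_i$ at $a_i$. The candidates are fixed before $a_i$ is drawn. So, conditioned on all earlier trials, this has probability at most $mL^2\Delta/b\le L^{-2}\le1/16$. The target takes the majority of $k$ consecutive trials. The number of failures is dominated by a binomial variable with mean $k/16$, so the majority is correct, w.h.p. \qed
\end{proof}

The next lemma carries this knowledge from the initial to the final state. It uses the sum-check protocol \cite{LFKN92,GKR15}, with every message of the prover replaced by a list that contains it.

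\begin{lemma}\label{lem:sumcheck}
For any publicly known $z\in\F^q$, the target can learn $\tilde X_T(z)$, w.h.p., using $\Ot(T)$ cheap operations, one application of Lemma~\ref{lem:source}, and $\Ot(T)$ further work.
\end{lemma}
\begin{proof}
Let $z_T=z$. We run one phase for each $t=T,\dots,1$. In phase $t$, let
\[
 f(v)=\eq(z_t,v)\cdot\varphi_t\big(\tilde X_{t-1}(v),\tilde X_{t-1}(v+e_{j_t})\big),
\]
which has degree at most 3 in each variable. For $i=1,\dots,q+1$, the workers report a polynomial $g_i$ of degree at most 3, and then the supervisor draws $r_i\in\F$ uniformly. With $r=(r_1,\dots,r_q)$, these polynomials are
\begin{align*}
 g_i(Y)&=\sum_{v_{i+1},\dots,v_q\in\{0,1\}}f(r_1,\dots,r_{i-1},Y,v_{i+1},\dots,v_q)\qquad(i\le q),\\
 g_{q+1}(Y)&=\tilde X_{t-1}(r+Ye_{j_t}).
\end{align*}
The phase ends by setting $z_{t-1}=r+r_{q+1}e_{j_t}$.

We first check that the workers can compute $g_i$. It suffices to compute $g_i(\alpha)$ for four fixed values $\alpha\in\F$. They start from the stored encoding of $X_{t-1}$ and use additional registers. One cube step gives node $v$ the value $X_{t-1}(v+e_{j_t})$ as well. The cube step
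\[
 Z'(v)=(1+\theta+v_l)\,Z(v)+(\theta+v_l)\,Z(v+e_l)
\]
fixes variable $l$ to $\theta$ in the multilinear extension of any registers $Z$. In this way they fix the first $i\le q$ variables to $r_1,\dots,r_{i-1},\alpha$. With $O(q)$ further steps, every node $v$ evaluates $f(r_1,\dots,r_{i-1},\alpha,v_{i+1},\dots,v_q)$, and the nodes add up these values along the dimensions $i+1,\dots,q$. For $g_{q+1}$, they fix all $q$ variables instead. In the end all nodes have $g_i(\alpha)$ in the same registers. The corresponding coordinates of the encoding are constant, so every good worker knows $g_i(\alpha)$. By Theorem~\ref{thm:step}, a phase consists of $\Ot(1)$ cheap operations.

The target ignores candidates of degree above 3. A false candidate then agrees with $g_i$ at $r_i$ with probability at most $3/|\F|$. So w.h.p., in all phases, the value $g_i(r_i)$ identifies $g_i$ among its candidates. After the last phase, the target learns $\tilde X_0(z_0)$ by Lemma~\ref{lem:source}. For $t=1,\dots,T$, it uses the identities
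\begin{align*}
 g_{q+1}(r_{q+1})&=\tilde X_{t-1}(z_{t-1}),\\
 g_q(r_q)&=\eq(z_t,r)\cdot\varphi_t\big(g_{q+1}(0),g_{q+1}(1)\big),\\
 g_i(r_i)&=g_{i+1}(0)+g_{i+1}(1)\qquad(i=q-1,\dots,1),\\
 \tilde X_t(z_t)&=g_1(0)+g_1(1)
\end{align*}
of phase $t$, in this order, to identify $g_{q+1},\dots,g_1$ and to obtain $\tilde X_t(z_t)$. This takes $\Ot(1)$ work per phase. \qed
\end{proof}

Choosing $z\in\{0,1\}^q$ gives the target any single word of the final memory. One application of the lemma also suffices for all words.

\begin{lemma}\label{lem:output}
The target can learn $X_T$, w.h.p., using one application of Lemma~\ref{lem:sumcheck}, $\Ot(1)$ further cheap operations, and $\Ot(b^mW)$ further work.
\end{lemma}
\begin{proof}
The supervisor samples $s_1,\dots,s_k$ along all axes. By $mk$ translations, every good worker $y'$ learns $Q_T(y'+s_l)$ for all $l$ and sends these vectors to the target. So for each $y\in S^m$, all good members of the sample of $y$ send $Q_T(y)$. As in a report, the target obtains a set $A(y)$ of at most $L^2$ vectors that contains $Q_T(y)$.

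Now the supervisor draws $z\in\F^q$ uniformly, and we use \eqref{eq:fold} with $Q=Q_T$. The target computes $A_0(y)=\fold_0(A(y))$. For $i=1,\dots,m$ and all $y_{>i}\in S^{m-i}$, it computes
\[
 \Gamma_i(y_{>i})=\{p:\deg p<h\text{ and }p(a)\in A_{i-1}(a,y_{>i})\text{ for all }a\in S\}
\]
and $A_i(y_{>i})=\fold_i(\Gamma_i(y_{>i}))$. By induction and Lemma~\ref{lem:decode}(b), all of these sets have at most $L^2$ elements, and $\Gamma_i(y_{>i})$ contains $V_{i-1}(\cdot,y_{>i})$.

The sets $\Gamma_i$ do not depend on $z^{(i)}$. Two distinct polynomials of degree less than $h$ differ on $H$, so their folds are distinct multilinear polynomials in $z^{(i)}$. These agree at a random point with probability at most $q/|\F|$. Hence $\fold_i$ is injective on every $\Gamma_i(y_{>i})$, w.h.p., and likewise $\fold_0$ on every $A(y)$.

The target learns $V_m=\tilde X_T(z)$ by Lemma~\ref{lem:sumcheck}. For $i=m,\dots,1$, each value $V_i(y_{>i})$ identifies $V_{i-1}(\cdot,y_{>i})$ in $\Gamma_i(y_{>i})$, which gives $V_{i-1}$ on all of $S^{m-i+1}$. Finally, $V_0(y)$ identifies $Q_T(y)$ in $A(y)$, and the values on $H^m$ form $X_T$. \qed
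\end{proof}

By induction over the operations, all oracle calls of the main copies are legal, so Theorem~\ref{thm:oracle} applies throughout. The source serves $b^m+k$ reads of $w$ field elements each. Theorem~\ref{thm:broadcast} now follows from Theorem~\ref{thm:step} and Lemmas~\ref{lem:source}--\ref{lem:output}. A grid with short lines gives the following consequence.

\begin{corollary}\label{cor:fine}
Let $\beta<1$ and $0<\epsilon\le1$ be constants, and consider the model of Section~\ref{sec:model} with a broadcasting supervisor. For a suitable number $P\le n^{1+\epsilon}$ of workers, every program can be executed correctly, w.h.p., in $\Ot(D)$ rounds with $\Ot(1)$ work per round for the supervisor and each honest worker. The source performs $\Ot(n^{1+\epsilon})$ work, and the target obtains a single word with $\Ot(D)$ work.
\end{corollary}
\begin{proof}
Let $h$ be the smallest power of two with $h\ge(\log n)^{10/\epsilon}$, and let $m=\lceil\log n/\log h\rceil$. Pad the program to $h^m\le hn$ processors. Then $R=O(m^9)=O(\log^9n)$, so $b$, $w$ and $W$ are $\Ot(1)$. Moreover,
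\[
 P=b^m=h^mR^m\le hn\cdot R\,n^{\log R/\log h}\le n^{1+0.9\epsilon+o(1)}.
\]
Now apply Theorem~\ref{thm:broadcast}. \qed
\end{proof}

\section{The Case of a Point-to-Point Supervisor}\label{sec:p2p}

We now remove the broadcast and prove our main result.

\begin{theorem}\label{thm:main}
Let $\beta<1$ and $\epsilon>0$ be constants. Consider the model of Section~\ref{sec:model} with a point-to-point supervisor, a public seed of $\Ot(1)$ bits, and $P\le n^{1-\epsilon}$ workers. Every program with $n$ processors, $n$ memory words and $D\le\poly(n)$ steps can be executed in $\Ot(D)$ rounds so that the target obtains the correct solution, w.h.p., whatever the adversary does. Furthermore:
\begin{itemize}
\item Every honest worker performs $\Ot(n/P)$ work per round.
\item The supervisor performs $\Ot(1)$ work per round and receives no messages.
\item The source performs $\Ot(n)$ work, including the preprocessing.
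\item The target performs $\Ot(D+n/P)$ work for a single word and $\Ot(D+n)$ work for the entire memory.
\end{itemize}
\end{theorem}

We take $m=\lceil c_0/\epsilon\rceil$, so $m$, $L$ and $R$ are constants. Let $b$ be the smallest power of two with $b\ge2R$ and $b^m\ge P$, and let $h=b/R$. Then $b^m$ and $h^m$ are $\Theta(P)$. Hence $w=\Ot(n/P)$ and $b^{c_0}=O(P^{\epsilon})=O(n/P)$, which gives
\begin{equation}\label{eq:W}
 W=\Ot(n/P)\qquad\text{and}\qquad b^mW=\Ot(n).
\end{equation}
We distribute the addresses as evenly as possible among the $P$ workers. Each of them plays $O(1)$ addresses, and at least $\lfloor b^m/P\rfloor\ge b^m/(2P)$. So at least a $(1-\beta)/2$ fraction of the addresses is honest, as Section~\ref{sec:grid} requires. We again refer to addresses as workers.

The supervisor's coins now have to be relayed by the workers, and the adversary can relay forged coins as well. We first limit the number of forgeries. Let $\Lambda=(2/\gamma)^{m+1}$, which is a constant.

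\begin{lemma}\label{lem:relay}
W.h.p.\ over the seed, the supervisor can announce any message of $\Ot(1)$ bits so that every honest worker obtains a list of at most $\Lambda$ messages that contains it. This takes $O(1)$ rounds, $\Ot(1)$ work of the supervisor and $\Ot(b)$ work per worker.
\end{lemma}
\begin{proof}
The seed specifies a sample along all axes. Let $K(y)$ be the sample of $y$. By Lemma~\ref{lem:sample}, every $K(y)$ has at least $\gamma k/2$ good members. Arrange the addresses in a tree in which the parent of $y\ne0$ is obtained by zeroing the last nonzero coordinate of $y$. This tree has depth $m$, and every node has at most $mb$ children.

The supervisor sends its message to $K(0)$. For $y$ at depth $j$, each member of $K(y)$ sends its list of at most $(2/\gamma)^j$ messages to worker $y$ and to the members of $K(y')$ for all children $y'$ of $y$. A recipient keeps the messages that occur in at least $\gamma k/2$ of the $k$ lists. These are at most $(2/\gamma)^{j+1}$ messages, and by induction they include the true one. Every worker belongs to at most $k$ samples, which gives the work bound. \qed
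\end{proof}

Following all combinations of candidates would give $\Lambda^e$ coin sequences after $e$ announcements. We avoid this by linking each announcement to the previous one, as in a hash chain, but with a fresh key for every link.

\begin{lemma}\label{lem:chain}
With the above parameters, the protocol of Theorem~\ref{thm:broadcast} can be run with a point-to-point supervisor and the same asymptotic bounds.
\end{lemma}
\begin{proof}
Let $\omega_e$ be the coins of the $e$-th broadcast. Instead of broadcasting them, the supervisor draws a key $\kappa_e$ and forms
\[
 N_e=\big(\omega_e,\ \kappa_e,\ \fp_{\kappa_e}(N_{e-1})\big),
\]
where all announcements are vectors of the same length and $N_0=0$. It sends $N_e$ to the target and announces it to the workers by Lemma~\ref{lem:relay}. The rest of the protocol pauses meanwhile, so the adversary gains nothing from seeing the coins first.

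Every worker runs at most $\Lambda$ \emph{threads} with distinct names, starting with one thread named $N_0$. A thread is a complete instance of the worker's part in Theorem~\ref{thm:broadcast}, including its copies. It tags its messages with its name and only reads messages with that tag. For each candidate $(\omega,\kappa,\phi)$ in its list, the worker checks whether exactly one of its threads has a name $N$ with $\fp_\kappa(N)=\phi$. If so, it duplicates that thread, names the duplicate $(\omega,\kappa,\phi)$, and gives it the coins $\omega$. The old threads are then discarded. Each candidate creates at most one thread, so there are again at most $\Lambda$ threads, with distinct names.

We claim that after announcement $e$, every honest worker has a thread named $N_e$ that has been given the coins $\omega_1,\dots,\omega_e$. Suppose that this holds for $e-1$. The current names are fixed before $\kappa_e$ is drawn, so w.h.p.\ only the thread named $N_{e-1}$ matches $N_e$. Since $N_e$ is in the worker's list, the claim follows.

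The target only reads messages tagged with the latest $N_e$. Together with the threads of that name, it thus takes part in an execution with a broadcasting supervisor. The number of rounds grows by a constant factor, and a worker performs $\Ot(\Lambda W+b)=\Ot(W)$ work per round. \qed
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:broadcast}, Lemma~\ref{lem:chain} and \eqref{eq:W}.

\section{Conclusion}

At a polylogarithmic overhead, supervised computation needs neither task verifiers nor a supervisor that schedules tasks. Against a static adversary in a synchronous network, unpredictable coins and an encoded input suffice, even if the adversary controls almost all workers, sees everything and has unlimited computing power.

Several questions remain open. Can the overhead be made constant with a supervisor that only tosses coins? Can the polylogarithmic slowdown of Corollary~\ref{cor:fine} be achieved with $\Ot(n)$ workers? In our construction, the rate of the product code prevents this. Finally, our analysis of the samples relies on the adversary picking its workers in advance, and we do not know whether a broadcasting supervisor can tolerate adaptive corruptions at the same cost.

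\end{document}
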